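\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\env}{\operatorname{env}}
\newcommand{\dom}{\operatorname{dom}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{An Elementary Proof of the Chain Rule for Moreau Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chain rule of Roulet and Harchaoui expresses the Moreau gradient of a composition as a Moreau gradient of its inner function, along a direction that solves a dual problem. Its known derivations rest on a minimax or a strong duality theorem. We write the direction down instead: it is the gradient of the outer function at the image of the proximal point. The whole rule, including existence and uniqueness of both solutions, then follows from a few lines of calculus. The proof uses nothing about convex conjugates beyond their definition, and it covers the sharp range of stepsizes.
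\end{abstract}

\section*{Introduction}
We study the problem that defines a proximal step, with stepsize $\gamma$ and from a point $w$, on the composition of a smooth map $f:\reals^d\to\reals^k$ with a convex cost $h:\reals^k\to\reals$, namely,
\begin{equation}\label{eq:primal}
\min_{v\in\reals^d}\ \gamma h(f(w-v)) + \|v\|_2^2/2.
\end{equation}
Such problems arise when $f$ is a deep network or a controlled dynamical system and $h$ scores its output. \citet[Lemma 2.1]{roulet2020} showed that $\gamma h$ can be replaced in~\eqref{eq:primal} by a linear form $z\mapsto{\lambda^*}^\top z$ without changing the solution, where $\lambda^*$ is the unique solution of a dual problem.\footnote{Numbers refer to the version of their paper in which the chain rule is Lemma 2.1. In another arXiv version it is Proposition 2.1 and includes a complexity estimate, which we treat in Sec.~\ref{sec:complexity}.} This chain rule is the result on which they build their back-propagation of Moreau gradients.

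Their proof rewrites~\eqref{eq:primal} as a game, exchanges the minimum and the maximum, solves for $\lambda^*$, and returns to $v$. We start from the solution $v^*$ of~\eqref{eq:primal} and replace $\gamma h$ by its tangent plane at $f(w-v^*)$. One chain of inequalities shows that this does not move the minimizer. A second inequality shows that the slope of the plane is the only dual solution. No minimum and maximum need to be exchanged.

Sec.~\ref{sec:moreau} gives the definitions and Sec.~\ref{sec:chain} gives the proof. Sec.~\ref{sec:complexity} and the Appendix contain complements on which the proof does not depend.

\paragraph{Related work.}
Duality formulas for composite functions have a long history, for which we refer to \citet{burke2021}. Besides the minimax argument of \citet{roulet2020}, the chain rule can be deduced from the recent conjugate formula of \citet[Theorem 3.1]{vielma2026}, after checking joint convexity of a perturbation function and a qualification condition. That formula relies in turn on strong duality by perturbation \citep[Section 11.H]{rockafellar1998}.

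The ingredients of our proof are classical. The chain~\eqref{eq:key} below is the computation by which \citet[Lemma 4.2]{drusvyatskiy2019} prove that $h\circ f$ is weakly convex, and their Lemma 4.3 gives the existence of the Moreau gradient for our range of stepsizes. They need the two ends of the chain, while we also use its middle term. The step from stationarity to minimality of a strongly convex scalarization appears in \citet[Lemma 3.2]{roulet2020}, for a regular solution of a Lagrangian problem that is taken as given. Certifying a multiplier by exhibiting a minimizer of the Lagrangian is the sufficiency argument of \citet{everett1963}, and the equality conditions in~\eqref{eq:weak} are the usual primal-dual optimality conditions, see, e.g., \citet[Eq.~(3.7)]{vielma2026}. Our contribution is to show that these elementary steps alone prove the entire chain rule.

\paragraph{Notations.}
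We follow the conventions of \citet{roulet2020}. The transposed Jacobian of $f:\reals^d\to\reals^k$ is written $\nabla f(x)\in\reals^{d\times k}$. The Lipschitz constants of $f$ and $\nabla f$, for the Euclidean and spectral norms, are $\ell_f$ and $L_f$, and $f$ is called smooth if it is differentiable with $L_f<+\infty$. The conjugate of $g:\reals^k\to\reals$ is defined by $-g^*(\lambda)=\inf_{z}\{g(z)-\lambda^\top z\}$. Infima may equal $-\infty$.

\section{Moreau Envelope}\label{sec:moreau}
\paragraph{Moreau gradient.}
For $\varphi:\reals^d\to\reals$, the envelope of \citet{moreau1962} and the associated Moreau gradient at $w\in\reals^d$ are
\[
\env(\varphi)(w)=\inf_{v\in\reals^d}\left\{\varphi(w-v)+\|v\|_2^2/2\right\},
\qquad
\nabla\env(\varphi)(w)=\argmin_{v\in\reals^d}\left\{\varphi(w-v)+\|v\|_2^2/2\right\}.
\]
We say that the Moreau gradient exists when there is exactly one minimizer $v^*$, and we then call $w-v^*$ the proximal point.

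\paragraph{Two inequalities from calculus.}
A convex differentiable function $g$ lies above its tangent planes,
\begin{equation}\label{eq:tangent}
g(z)-g(y)\geq\nabla g(y)^\top(z-y).
\end{equation}
In particular, $y$ minimizes $z\mapsto g(z)-\lambda^\top z$ if and only if $\lambda=\nabla g(y)$. For a smooth map $f$, integrating $\nabla f$ along the segment from $x$ to $y$ gives Taylor's inequality,
\begin{equation}\label{eq:taylor}
\|f(y)-f(x)-\nabla f(x)^\top(y-x)\|_2\leq L_f\|y-x\|_2^2/2.
\end{equation}

\section{Chain Rule}\label{sec:chain}
\subsection{Statement and Proof}
The following theorem contains Lemma 2.1 of \citet{roulet2020}, which assumes in addition that $f$ is Lipschitz continuous, that $h$ is smooth, and that $\gamma\ell_hL_f\leq1/2$.

\begin{theorem}\label{thm:chain}
Let $f:\reals^d\to\reals^k$ be smooth, let $h:\reals^k\to\reals$ be convex, differentiable and Lipschitz continuous, and let $\gamma\geq0$ satisfy $\gamma\ell_hL_f<1$. For every $w\in\reals^d$,
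\begin{align}
\nabla\env(\gamma h\circ f)(w)&=\nabla\env({\lambda^*}^\top f)(w),\label{eq:rule}\\
\mbox{where}\quad\lambda^*&=\argmax_{\lambda\in\reals^k}\left\{-(\gamma h)^*(\lambda)+\env(\lambda^\top f)(w)\right\}.\label{eq:dual}
\end{align}
Both Moreau gradients in~\eqref{eq:rule} exist. If $v^*$ denotes their common value, the maximum in~\eqref{eq:dual} is attained at $\lambda^*=\gamma\nabla h(f(w-v^*))$ and nowhere else, and it equals $\env(\gamma h\circ f)(w)$.
\end{theorem}

The usual chain rule reads $\nabla(\gamma h\circ f)(w)=\nabla(\lambda^\top f)(w)$ with $\lambda=\gamma\nabla h(f(w))$. So $\lambda^*$ is the usual back-propagated direction, evaluated at the proximal point rather than at $w$.

\begin{proof}
Let $m=1-\gamma\ell_hL_f>0$, let $D(\lambda)$ be the objective in~\eqref{eq:dual}, and set
\[
P(v)=\gamma h(f(w-v))+\|v\|_2^2/2,\qquad Q_\lambda(v)=\lambda^\top f(w-v)+\|v\|_2^2/2.
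\]
For $u\in\reals^d$ and $\lambda=\gamma\nabla h(f(w-u))$, we have $\|\lambda\|_2\leq\gamma\ell_h$ and $\nabla P(u)=u-\nabla f(w-u)\lambda=\nabla Q_\lambda(u)$. Hence, for all $v\in\reals^d$,
\begin{equation}\label{eq:key}
P(v)-P(u)\ \geq\ Q_\lambda(v)-Q_\lambda(u)\ \geq\ \nabla P(u)^\top(v-u)+\frac m2\|v-u\|_2^2.
\end{equation}
The first inequality is~\eqref{eq:tangent} for $\gamma h$, and the second is~\eqref{eq:taylor} together with the expansion of $\|v\|_2^2/2$ around $u$. Taking $u=0$ shows that the continuous function $P$ tends to $+\infty$ at infinity, so it has a minimizer $v^*$. Set $z^*=f(w-v^*)$ and define $\lambda^*=\gamma\nabla h(z^*)$. Since $\nabla P(v^*)=0$, taking $u=v^*$ in~\eqref{eq:key} shows that $v^*$ is the only minimizer of $P$ and the only minimizer of $Q_{\lambda^*}$. This is~\eqref{eq:rule}.

Now for any $\lambda\in\reals^k$, evaluating the two infima below at $z^*$ and $v^*$ gives
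\begin{equation}\label{eq:weak}
D(\lambda)=\inf_{z}\{\gamma h(z)-\lambda^\top z\}+\inf_vQ_\lambda(v)\ \leq\ \gamma h(z^*)-\lambda^\top z^*+Q_\lambda(v^*)=P(v^*),
\end{equation}
with equality if and only if these points attain the infima. The first is attained at $z^*$ exactly when $\lambda=\gamma\nabla h(z^*)=\lambda^*$, and we just saw that the second is then attained at $v^*$. So $D(\lambda^*)=P(v^*)>D(\lambda)$ for all $\lambda\neq\lambda^*$. This is~\eqref{eq:dual}.
\end{proof}

\subsection{Discussion}
\paragraph{Comparison with the minimax proof.}
Both proofs use Taylor's inequality. The original one also uses
\begin{enumerate}[nosep, label=(\roman*)]
\item the representation of $\gamma h$ as its own biconjugate,
\item the boundedness of the domain of the conjugate of a Lipschitz continuous function,
\item a minimax theorem,
\item the strong convexity of the conjugate of a smooth convex function, to get a unique $\lambda^*$,
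\item the recovery of the primal solution of a saddle point problem from the dual one.
\end{enumerate}
Here the tangent inequality and the single line~\eqref{eq:weak} take the place of all five. We use no separation or fixed point theorem, and not even the concavity of $D$.

A technical point in (iii) also disappears. The original proof takes $\dom(\gamma h)^*$ to be compact, but this bounded set need not be closed, so a minimax theorem without that hypothesis is required. For instance, $h(z)=|z|-\ln(1+|z|)$ is convex with $\ell_h=L_h=1$, and $\dom h^*=(-1,1)$.

\paragraph{Existence of the Moreau gradients.}
\citet{roulet2020} introduce Moreau gradients under the condition that the defining problem stays convex for some larger stepsize. This holds on both sides of~\eqref{eq:rule}. Indeed, choose $t>1$ with $t\gamma\ell_hL_f<1$. Then~\eqref{eq:key} with $t\gamma$ in place of $\gamma$ shows that the corresponding $P$ is convex, and~\eqref{eq:taylor} shows that $Q_{t\lambda^*}$ is convex. Moreover, by~\eqref{eq:key} at $u=v^*$ and Lemma~\ref{lem:diff}, both envelopes are differentiable at $w$ in the ordinary sense, with gradient $v^*$.

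\paragraph{Range of stepsizes.}
The bound $\gamma\ell_hL_f<1$ cannot be relaxed. Take $d=k=1$, $w=0$, $h(z)=z$, and let $f(x)=-x^2/2$ for $|x|\leq1$ and $f(x)=1/2-|x|$ otherwise. Both functions are Lipschitz continuous and smooth, with $\ell_h=L_f=1$. For every $\gamma\geq1$, the even function $P$ is non-increasing on $[0,\gamma]$ and increasing afterwards. So $\gamma$ and $-\gamma$ both minimize it, and the Moreau gradient does not exist.

\section{Computational Complexity}\label{sec:complexity}
\citet[Lemma B.1]{roulet2020} solve~\eqref{eq:dual} to accuracy $\varepsilon$ with $O(\kappa\ln^2\varepsilon)$ gradient calls, where $\kappa=\ell_f^2L_h/(\ell_hL_f)$. They use an inexact proximal gradient ascent in which every step calls two inner solvers. With the formula for $\lambda^*$, plain gradient descent on $P$ is enough, and its textbook analysis applies.

\begin{corollary}\label{cor:complexity}
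In the setting of Theorem~\ref{thm:chain}, assume that $f$ is Lipschitz continuous, $h$ is smooth and $\gamma\ell_hL_f\leq1/2$. Let $c=3+2\gamma L_h\ell_f^2$ and, starting from $v^{(0)}=0$, iterate
\[
\lambda^{(n)}=\gamma\nabla h(f(w-v^{(n)})),\qquad
v^{(n+1)}=v^{(n)}-\frac2c\left(v^{(n)}-\nabla f(w-v^{(n)})\lambda^{(n)}\right).
\]
Then the gap $\Delta_n=P(v^{(n)})-D(\lambda^{(n)})$ satisfies $\Delta_n\leq c(\gamma\ell_h\ell_f)^2e^{-n/c}$, and
\[
D(\lambda^*)-D(\lambda^{(n)})\leq\Delta_n,\qquad
\|v^{(n)}-v^*\|_2\leq2\sqrt{\Delta_n},\qquad
\|\lambda^{(n)}-\lambda^*\|_2\leq2\gamma L_h\ell_f\sqrt{\Delta_n}.
\]
\end{corollary}

\begin{proof}
For $u=v^{(n)}$ and $\lambda=\lambda^{(n)}$, the first infimum in~\eqref{eq:weak} is attained at $f(w-u)$, so $\Delta_n=Q_\lambda(u)-\inf Q_\lambda$. Minimizing the last term of~\eqref{eq:key} over $v$, with $m\geq1/2$, gives $\Delta_n\leq\|\nabla P(v^{(n)})\|_2^2$.

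The map $u\mapsto\gamma\nabla h(f(w-u))$ is bounded by $\gamma\ell_h$ and is $\gamma L_h\ell_f$-Lipschitz continuous. Hence $L_P\leq1+\gamma\ell_hL_f+\gamma L_h\ell_f^2\leq c/2$, and~\eqref{eq:taylor} applied to $P$ gives $P(v^{(n+1)})\leq P(v^{(n)})-\|\nabla P(v^{(n)})\|_2^2/c$. With $\delta_n=P(v^{(n)})-P(v^*)$ and~\eqref{eq:weak}, we get
\[
\delta_n\leq\Delta_n\leq\|\nabla P(v^{(n)})\|_2^2\leq c(\delta_n-\delta_{n+1})\leq c\,\delta_n.
\]
Thus $\delta_{n+1}\leq(1-1/c)\delta_n$, and the bound on $\Delta_n$ follows from $\delta_0\leq\|\nabla P(0)\|_2^2\leq(\gamma\ell_h\ell_f)^2$. The last three claims follow, in order, from $D(\lambda^*)=P(v^*)\leq P(v^{(n)})$, from~\eqref{eq:key} at $u=v^*$, and from the Lipschitz bound above.
\end{proof}

Each iteration costs one forward pass and one backward pass through $h\circ f$, and $c\leq3+\kappa$. Accuracy $\varepsilon$ is therefore reached with $O((1+\kappa)\ln(1/\varepsilon))$ gradient calls as $\varepsilon\to0$.

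\appendix
\section*{\LARGE Appendix}
We add two complements.
\begin{enumerate}[nosep]
\item Appendix~\ref{app:nonsmooth} covers the variant of the chain rule without derivatives.
\item Appendix~\ref{app:helper} checks that Moreau gradients are derivatives of Moreau envelopes.
\end{enumerate}

\section{Chain Rule for Non-smooth Compositions}\label{app:nonsmooth}
\citet[Lemma B.3]{roulet2020} also state a variant in which $f$ and $h$ need not be differentiable and $\dom(\gamma h)^*$ is compact. Inequality~\eqref{eq:weak} still holds in that setting, but there is no gradient to supply the multiplier. For completeness we obtain it by the classical perturbation argument \citep{rockafellar1998, vielma2026}, for which we claim no novelty. It needs no compactness. We use the fact that a real-valued convex function on $\reals^n$ is continuous and has a subgradient at every point \citep[Corollary 10.1.1 and Theorem 23.4]{rockafellar1970}.

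\begin{lemma}
Let $f:\reals^d\to\reals^k$, let $h:\reals^k\to\reals$ be convex, and let $\gamma\geq0$. Assume that $\lambda^\top f+\|\cdot\|_2^2/2$ is strongly convex for every $\lambda\in\dom(\gamma h)^*$. Then, for every $w\in\reals^d$, the Moreau gradient of $\gamma h\circ f$ exists, the maximum in~\eqref{eq:dual} is attained, and~\eqref{eq:rule} holds for every maximizer $\lambda^*$.
\end{lemma}

\begin{proof}
Keep the notations $P$, $Q_\lambda$ and $D$. Since $\gamma h$ has a subgradient at every point,
\[
\Phi(v,y):=\gamma h(f(w-v)+y)+\|v\|_2^2/2=\max_{\lambda\in\dom(\gamma h)^*}\left\{Q_\lambda(v)+\lambda^\top y-(\gamma h)^*(\lambda)\right\}.
\]
Each $Q_\lambda$ in this maximum is strongly convex, so $\Phi$ is jointly convex and, for fixed $y$, tends to $+\infty$ as $\|v\|_2\to+\infty$. Hence $P=\Phi(\cdot,0)$ has a minimizer, and $y\mapsto\inf_v\Phi(v,y)$ is real-valued and convex. A subgradient $\lambda$ of the latter at $0$ satisfies $\Phi(v,y)-\lambda^\top y\geq\min P$ for all $v,y$. Substituting $y=z-f(w-v)$ and minimizing over $z$ and $v$ gives $D(\lambda)\geq\min P$. By~\eqref{eq:weak}, $\max D=\min P$. Equality therefore holds in~\eqref{eq:weak} for every maximizer $\lambda^*$ of $D$ and every minimizer $v^*$ of $P$. Any such $v^*$ is thus the unique minimizer of $Q_{\lambda^*}$.
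\end{proof}

\section{Helper Lemma}\label{app:helper}
The following standard fact justifies the notation $\nabla\env$.

\begin{lemma}\label{lem:diff}
Let $\varphi:\reals^d\to\reals$, $w\in\reals^d$ and $R(v)=\varphi(w-v)+\|v\|_2^2/2$. If $R(v)\geq R(v^*)+m\|v-v^*\|_2^2/2$ for some $m>0$ and all $v$, then $\env(\varphi)$ is differentiable at $w$ with gradient $v^*$.
\end{lemma}

\begin{proof}
A change of variables gives $\env(\varphi)(w+s)=\inf_v\{R(v)+s^\top v\}+\|s\|_2^2/2$. This infimum is at most $R(v^*)+s^\top v^*$ and, by assumption, at least $R(v^*)+s^\top v^*-\|s\|_2^2/(2m)$. So $\env(\varphi)(w+s)=\env(\varphi)(w)+s^\top v^*+O(\|s\|_2^2)$.
\end{proof}

\end{document}
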